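# Pairwise Probabilistic Strategies: Hardness and Approximation of Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic strategy, as used in Hybrid Probabilistic Programs, describes how two events depend on each other. We ask what such a description implies about the conjunction of $n$ events when it holds for every pair and models are probability distributions. Given $n$ rational probabilities in binary, we show that it is NP-complete to decide whether pairwise independent events with these probabilities can all occur with at least a given probability. The same holds for $r$-wise independence, for every fixed $r\ge2$. With interval-valued facts, entailment is also coNP-hard for every real-analytic, polynomial-time computable strategy $c$ such that $c(p,p)>p^2$ for some $p$. On the positive side, for fixed $r$ and $\varepsilon$, both tight bounds under $r$-wise independence can be computed to within an additive error $\varepsilon$ in polynomial time.

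## 1 Introduction

Knowledge about dependencies usually concerns a few events at a time. Suppose that $e_1,e_2,e_3$ each have probability $1/2$ and that any two of them are independent. It is tempting to conclude that $\mathbf P(e_1\wedge e_2\wedge e_3)=1/8$, but every value in $[0,1/4]$ is possible. Finding the best such interval is a case of a problem posed by Boole [2].

The Hybrid Probabilistic Programs (HPPs) studied by Dekhtyar, Dekhtyar and Subrahmanian [5] describe a dependency by a binary composition function, and extend it to longer formulas by associativity. In that calculus, entailment with two-atom heads is polynomial for most standard strategies, and every consequence has a short proof. For ignorance and for positive or negative correlation, iterating the binary function agrees with probability theory. For independence, iteration amounts to the much stronger assumption of mutual independence. One would like an $n$-ary composition function that uses only what was assumed about pairs.

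Half of this function is known. Ramachandra and Natarajan [16] found the best upper bound on the union of pairwise independent events, and hence the best lower bound on their conjunction, in closed form. They left open the complexity of the best upper bound on the probability that at least $k$ of the events occur. Boole's problem with general intersection probabilities was recently proved NP-hard [11]. Under pairwise independence, however, a reduction can choose neither which conjunctions are constrained nor their probabilities. The input is just a list of $n$ numbers, and it is always consistent.

This paper makes three contributions.

First, we prove that deciding whether the best upper bound on the conjunction reaches a threshold is NP-complete. This is so even when all probabilities are close to $1/2$ and the threshold is the classical second moment bound. Taking $k=n$, the exact problem of [16] is NP-hard. We also prove NP-completeness under $r$-wise independence for every fixed $r\ge2$.

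Second, we show that hardness is not peculiar to independence. When facts carry intervals, entailment is coNP-hard for every analytic, efficiently computable strategy that makes some two equally likely events positively correlated.

Third, we give a polynomial-time additive approximation scheme for both bounds under $r$-wise independence, for fixed $r$. Our reductions use numbers written in binary and guarantee only an exponentially small gap.

Section 2 gives the definitions and recalls the second moment bound. Section 3 contains the hardness proofs and the algorithm. Section 4 draws the consequences for proof systems, and Section 5 discusses related work.

## 2 Background

### 2.1 Strategies

**Definition 1** A *strategy* is a symmetric function $c:[0,1]^2\to[0,1]$, nondecreasing in each argument, with $c(x,y)\le\min(x,y)$. It is *regular* if it is real-analytic on $(0,1)^2$ and, on each compact subset of $(0,1)^2$, can be evaluated at rational arguments to $N$ bits in time polynomial in $N$ and the size of the arguments.

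We read $c(x,y)$ as the probability of the conjunction of two events of probabilities $x$ and $y$. Associativity, which is required in [5], will not be needed.

**Example 1** Independence is $xy$, positive correlation is $\min(x,y)$, and negative correlation is $\max(0,x+y-1)$. Only the first is regular. The Hamacher product $xy/(x+y-xy)$ is regular and has $c(p,p)>p^2$ for $0<p<1$. The same is true of the Clayton and Frank copulas with rational parameter $\theta>0$, and of the Gumbel copulas with rational $\theta>1$.

### 2.2 Programs and their models

Let $A_1,\dots,A_n$ be atoms and let $F=A_1\wedge\dots\wedge A_n$. A *world* is a point of $\{0,1\}^n$, and $\mathbf 1$ is the world in which all atoms are true. We write $X_i$ for the indicator of $A_i$, and $Y_i=1-X_i$.

**Definition 2** A *program* $P$ consists of facts $A_i:[a_i,b_i]$, with rational endpoints in binary, and one of the following assumptions.

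- $\mathrm{ind}_r$: any $r$ or fewer atoms are mutually independent.
- $\mathrm{pair}(c)$: $\mathbf P(A_i\wedge A_j)=c(\mathbf P(A_i),\mathbf P(A_j))$ for all $i\ne j$.

A *model* of $P$ is a probability distribution on worlds that satisfies the facts and the assumption. $P$ is *consistent* if it has a model. We write $P\models F:[a,b]$ if $\mathbf P(F)\in[a,b]$ in every model. Deciding this relation is the *entailment problem*.

This is the possible-worlds semantics [8, 9]. It differs from the semantics of [5], whose models are interval-valued functions on formulas.

Suppose all facts are *point facts* $A_i:[p_i,p_i]$. Then $\mathrm{ind}_r$ is equivalent to a list of facts with heads of width at most $r$, and the product distribution $\Pi$ is a model. We write $\mathrm{lo}_r(p)$ and $\mathrm{up}_r(p)$ for the least and greatest values of $\mathbf P(F)$ over all models. We put $q_i=1-p_i$ and, if all $p_i>0$,
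$$\Omega=\sum_i q_i/p_i .$$
If $p_1$ is the smallest probability, the result of [16] reads $\mathrm{lo}_2(p)=\max\bigl(0,\ p_1(1-\sum_{i>1}q_i)\bigr)$.

### 2.3 The second moment bound

A *moment functional* is a linear functional $E$, with $E1=1$, on the functions $\{0,1\}^n\to\mathbb R$ of degree at most two. Its *moments* are the numbers $EX_i$ and $E[X_iX_j]$. It need not come from a distribution. Means and covariances under $E$ are defined by the usual formulas.

The following lemma is a form of the bound of Gallot [6] and Kounias [12].

**Lemma 1** *Let $E$ be a moment functional and $\Lambda$ an affine function with $\Lambda(\mathbf 1)\neq0$ and $E[\Lambda Y_i]=0$ for all $i$. Suppose that $\alpha=E\Lambda/\Lambda(\mathbf 1)$ lies in $(0,1)$, and define*
$$\tilde Eg=\frac{Eg-\alpha\, g(\mathbf 1)}{1-\alpha}.$$
*Then $\tilde E[\Lambda g]=0$ for every affine $g$, and every distribution with the moments of $E$ has $\mathbf P(F)\le\alpha$.*

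*Proof.* An affine $g$ is $g(\mathbf 1)$ plus a linear combination of the $Y_i$. Hence $E[\Lambda g]=\alpha\Lambda(\mathbf 1)g(\mathbf 1)$, which is the first claim. Taking $g=\Lambda$ gives $\mathbf P(F)\Lambda(\mathbf 1)^2\le E\Lambda^2=\alpha\Lambda(\mathbf 1)^2$. ∎

**Example 2** Under pairwise independence, with $\Omega>0$, take
$$\Lambda=\sum_i X_i/p_i-(n-1).$$
Then $E[\Lambda Y_i]=0$, $E\Lambda=1$ and $\Lambda(\mathbf 1)=1+\Omega$. This gives the *second moment bound* $\mathrm{up}_2(p)\le1/(1+\Omega)$. Three fair coins attain it. Two fair coins do not, since $1/4<1/3$.

## 3 Algorithms and Complexity

The idea of the reduction is as follows. To attain the bound of Lemma 1, a model must satisfy $\Lambda=0$ in every world of its support other than $\mathbf 1$. We divide the atoms into large classes of equal probability. The single equation $\Lambda=0$ then confines the vector of class counts to a lattice. The covariance of these counts is essentially a multiple of the identity, but the shape of the lattice is ours to choose. In the coordinates of a lattice basis, the covariance can therefore encode a graph.

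### 3.1 A moment problem over the integers

We reduce from 3-colourability, which is NP-complete [7]. The following lemma gives an intermediate problem that tolerates small errors in both directions.

**Lemma 2** *Let $G$ be a graph on $s\ge3$ vertices and let $d=3s+1$. One can compute in polynomial time a rational $\mu\in[-1,1]^d$ and a rational symmetric $d\times d$ matrix $\Sigma$ with the following properties. Call $(\mu',\Sigma')$ close if $\Sigma'$ is symmetric and all entries are within $d^{-12}$ of those of $(\mu,\Sigma)$.*

*(1) If $G$ is 3-colourable, every close pair is the mean and covariance of a distribution on $\{-1,0,1\}^d$, and the eigenvalues of $\Sigma$ lie in $[d^{-8},d]$.*

*(2) Otherwise, no close pair is the mean and covariance of a distribution on $\mathbb Z^d$.*

*Proof.* Let $H$ be the Cartesian product of $G$ with a triangle, with vertices numbered $1,\dots,3s$. If $G$ has a 3-colouring, its three cyclic shifts partition $H$ into three independent sets. Otherwise every independent set of $H$ has at most $s-1$ vertices.

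Put $u=d^{-2}$. For $y\in\mathbb Z^d$ and distinct $i,j\le3s$, prescribe the following *base moments*:

- $y_d$ and $y_d^2$ have expectation $3u$;
- $y_i$ and $y_i^2$ have expectation $3su$;
- $y_iy_d$ has expectation $u$;
- $y_iy_j$ has expectation $0$ if $ij$ is an edge of $H$, and $u$ otherwise.

Let $Z$ consist of the points $0$, $\pm e_i$ and $e_i+e_j$ ($i<j$) of $\mathbb Z^d$, where the $e_i$ are the unit vectors. Then $|Z|\le d^2$. The *target moments* are $1-d^{-6}$ times the base moments plus $d^{-6}$ times the moments of the uniform distribution on $Z$. Let $(\mu,\Sigma)$ be the corresponding mean and covariance. The first and second moments of a close pair are within $4d^{-12}\le d^{-11}$ of the target.

(1) For each of the three independent sets $I$, put mass $u$ on $e_d+\sum_{i\in I}e_i$. For each nonadjacent pair $i,j$ lying in different sets, put mass $u$ on $e_i+e_j$. So far $y_i$ has first moment at most $3su$, and we make up the difference with mass on $e_i$. The total mass is at most $(3+9s^2)u\le1$, and the remainder goes on $0$. This realizes the base moments.

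The target is therefore realized by a distribution on $\{-1,0,1\}^d$ that gives every point of $Z$ mass at least $d^{-8}$. The masses at $\pm e_i$ give every unit linear form variance at least $2d^{-8}$. Also $\operatorname{tr}\Sigma\le d$. This proves the eigenvalue bounds.

To change the expectations of $y_i,y_i^2,y_iy_j$ by $\eta_i,\eta_{ii},\eta_{ij}$, add signed mass

- $\eta_{ij}$ at $e_i+e_j$;
- $(\eta_{ii}-\eta_i)/2$ at $-e_i$;
- $(\eta_{ii}+\eta_i)/2-\sum_{j\neq i}\eta_{ij}$ at $e_i$;

and restore total mass one at $0$. If all the changes are at most $d^{-11}$ in absolute value, no mass changes by more than $3d^2\cdot d^{-11}\le d^{-8}$. So the result is a distribution.

(2) Consider
$$f(y)=y_d\Bigl(s-1-\sum_{i\le3s}y_i\Bigr)+\sum_{ij\in E(H)}y_iy_j+2d^2\sum_{i\le d}y_i(y_i-1).$$
A set of $a$ vertices spanning $b$ edges contains an independent set of size at least $a-b$. Hence $a-b\le s-1$, and $f\ge0$ on $\{0,1\}^d$.

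At any other integer point, let $t=\max_i|y_i|$. Then $\sum_i y_i(y_i-1)\ge t^2/2$, while the first two parts of $f$ sum to at least $-d^2t^2$. Thus $f\ge0$ on $\mathbb Z^d$.

The base moments give $f$ the value $-3u$. We have $f\le5d^2$ on $Z$, and the coefficients of $f$ have absolute sum at most $5d^3$. A close pair therefore gives $f$ a value of at most
$$-3d^{-2}(1-d^{-6})+5d^{-4}+5d^{-8}<0,$$
which no distribution on $\mathbb Z^d$ can do. ∎

We assume from now on that the eigenvalue bounds hold. They can be tested in polynomial time. If they fail, $G$ is not 3-colourable, and our reductions output a fixed instance with the appropriate answer.

### 3.2 From moments to events

*Convention.* In Sections 3.2–3.4, $O(L^a)$ denotes a quantity, or an array of quantities, bounded in absolute value by $d^CL^a$. The constant $C$ depends at most on the strategy. We take $L=d^{C'}$ for a sufficiently large integer constant $C'$.

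Let $R$ be the upper triangular Cholesky factor with $R^{\mathsf T}R=\Sigma^{-1}$. Both $R$ and $R^{-1}$ are $O(1)$. Let $B$ be an integer matrix whose entries

- on and above the diagonal are within $1$ of those of $LR$;
- just below the diagonal equal $1$;
- elsewhere equal $0$.

The entries of $R$ are signed square roots of rationals obtained by Gaussian elimination, so $B$ is computable in polynomial time. Since $B=LR+O(1)$, it is invertible, and
$$B^{-1}=L^{-1}R^{-1}+O(L^{-2}).\tag{1}$$
Let $v=(v_1,\dots,v_d)$ be the last row of $B^{-1}$. Thus $v=O(L^{-1})$. We also put $v_0=0$.

The next lemma says that one congruence defines the lattice $B\mathbb Z^d$. The device is due to Paz and Schnorr [13].

**Lemma 3** *If $z\in\mathbb Z^d$ and $v\cdot z\in\mathbb Z$, then $B^{-1}z\in\mathbb Z^d$.*

*Proof.* Let $y=B^{-1}z$. Then $y_d=v\cdot z$ is an integer. Row $j+1$ of $By=z$ gives $y_j=z_{j+1}-\sum_{l>j}B_{j+1,l}\,y_l$. Use downward induction on $j$. ∎

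Now divide the atoms into classes $0,1,\dots,d$ of sizes $m_0,\dots,m_d$. Let $N_j$ be the number of true atoms in class $j$. Given integers $k$ and $k_0$, define
$$z=(N_1-k,\dots,N_d-k),\qquad T=k_0+k\sum_{j=1}^d(1+v_j),$$
$$\Lambda=\sum_{j=0}^d(1+v_j)N_j-T=(N_0-k_0)+\sum_{j=1}^d z_j+v\cdot z.\tag{2}$$

The following lemma is the common core of both hardness proofs.

**Lemma 4** *Let $E$ be a moment functional that is invariant under permutations within classes. Suppose that:*

*(i) $E$ and the function $\Lambda$ in (2) satisfy the hypotheses of Lemma 1, with $L^{-4}\le\alpha\le1-L^{-4}$;*

*(ii) under $\tilde E$, the vector $z$ has mean $B\mu+O(1)$ and covariance $L^2I+O(L)$;*

*(iii) $n\le L^4$, and $k_0$, $m_0-k_0$, $k$ and $m_j-k$ ($1\le j\le d$) all exceed $L^{3/2}$.*

*Put $\delta=2^{-L}$. If $G$ is 3-colourable, some distribution has exactly the moments of $E$ and has $\mathbf P(F)=\alpha$. Otherwise, every distribution whose moments are within $\delta$ of those of $E$ has $\mathbf P(F)<\alpha-\delta$.*

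*Proof.* By (1), whenever $z$ has mean and covariance as in (ii), the vector $y=B^{-1}z$ has mean $\mu+O(L^{-1})$ and covariance
$$R^{-1}R^{-\mathsf T}+O(L^{-1})=\Sigma+O(L^{-1}).$$
These form a close pair.

Suppose $G$ is 3-colourable. By Lemma 2, there is a random $y\in\{-1,0,1\}^d$ with exactly the mean and covariance that $\tilde E$ assigns to $B^{-1}z$. Set
$$N_j=k+(By)_j\quad(1\le j\le d),\qquad N_0=k_0-\sum_{j=1}^d(By)_j-y_d .$$
These are integers, and they satisfy $\Lambda=0$. Since $By=O(L)$, condition (iii) gives $0\le N_j\le m_j$. Make a uniformly random set of $N_j$ atoms true in each class, and call the resulting distribution $\nu$.

By construction, $\nu$ and $\tilde E$ agree on quadratic polynomials in $N_1,\dots,N_d$. Both vanish on $\Lambda g$ for affine $g$, by Lemma 1. Since $N_0$ is $\Lambda$ plus an affine function of $N_1,\dots,N_d$, they agree on quadratic polynomials in all the counts.

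Both are also invariant under permutations within classes. Averaging $X_i$ or $X_iX_{i'}$ over these permutations gives one of
$$\frac{N_j}{m_j},\qquad \frac{N_j(N_j-1)}{m_j(m_j-1)},\qquad \frac{N_jN_l}{m_jm_l}.$$
So $\nu$ has all the moments of $\tilde E$. Put mass $\alpha$ on $\mathbf 1$ and add $(1-\alpha)\nu$. This is the required distribution.

Conversely, suppose a distribution has moments within $\delta$ of those of $E$ and has $\mathbf P(F)\ge\alpha-\delta$. Remove mass $\alpha-\delta$ from $\mathbf 1$ and renormalize, obtaining $\nu$. By (i), the moments of $\nu$ are within $\delta L^9$ of those of $\tilde E$. The coefficients of $\Lambda$ have absolute sum at most $4L^4$, and $\tilde E\Lambda^2=0$. So $\Lambda^2$ has expectation at most $\delta L^{18}$ under $\nu$.

Every value of $\Lambda$ is an integer multiple of $1/\det B$, and $|\det B|\le L^{2d}$. Hence
$$\nu(\Lambda\ne0)\le\delta L^{18+4d}\le2^{-L/2}.$$
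After conditioning $\nu$ on $\Lambda=0$, the mean and covariance of $z$ therefore still have the form in (ii). On this event, (2) shows that $v\cdot z$ is an integer, so $B^{-1}z\in\mathbb Z^d$ by Lemma 3. A close pair is thus realized on $\mathbb Z^d$, and $G$ is 3-colourable by Lemma 2. ∎

### 3.3 Complexity of entailment under independence

We can now prove the main result.

**Theorem 1** *Fix $r\ge2$.*

*(1) Given rationals $p_1,\dots,p_n,b$ in binary, it is NP-complete to decide whether $\mathrm{up}_r(p)\ge b$.*

*(2) For $r=2$, this remains true when $b=1/(1+\Omega)$ and $|p_i-\frac12|\le n^{-1/4}$ for all $i$.*

*(3) Entailment for programs with point facts and assumption $\mathrm{ind}_r$ is coNP-complete.*

*Proof.* *Membership.* The models are the nonnegative solutions of $O(n^r)$ linear equations with $0/1$ coefficients. Both $\mathrm{lo}_r$ and $\mathrm{up}_r$ are attained at basic solutions, which have polynomial support and polynomial bit size. As in [8], such a solution certifies $\mathrm{up}_r(p)\ge b$, or the failure of an entailment.

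*Hardness for $r=2$.* Take
$$k=2L^2,\qquad k_0=L^3,\qquad m_0=2L^3,\qquad m_j=\bigl\lceil2(1+v_j)\bigl(k+(B\mu)_j\bigr)\bigr\rceil\quad(j\ge1).$$
Let $n=\sum_j m_j$. Give each atom of class $j$ the probability
$$\pi_j=\frac{T}{(n-1)(1+v_j)} .$$
These rationals are computable in polynomial time, and $n$ is polynomial in $d$.

We have $m_j=4L^2+O(L)$ for $j\ge1$, and $n=2T+O(L)$. Therefore $2L^3\le n\le3L^3$, condition (iii) holds, and
$$\pi_0=\tfrac12+O(L^{-2}),\qquad \pi_j=\tfrac12+O(L^{-1}).$$
In particular, all probabilities are within $n^{-1/4}$ of $1/2$.

Let $E$ be expectation under $\Pi$. By the choice of the $\pi_j$, the function (2) is $\pi_0$ times the function in Example 2. So Lemma 1 applies with $\alpha=1/(1+\Omega)$. Since $n/2\le\Omega\le2n$, condition (i) holds and $\alpha=O(L^{-3})$.

It follows that the moments of $\tilde E$ are within $O(L^{-3})$ of those of $E$. Under $\tilde E$, an atom of class $j$ has mean $\pi_j+O(L^{-3})$ and variance $\frac14+O(L^{-2})$. Distinct atoms have covariance $O(L^{-3})$.

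Now sum over the classes $j\ge1$, each of size $4L^2+O(L)$. The covariance of $z$ is $L^2I+O(L)$. The mean of $z_j$ is
$$m_j\pi_j-k+O(L^{-1})=2\pi_0\bigl(k+(B\mu)_j\bigr)-k+O(1)=(B\mu)_j+O(1).$$
This is condition (ii).

By Lemma 4, $\mathrm{up}_2(p)=\alpha$ if $G$ is 3-colourable, and $\mathrm{up}_2(p)<\alpha-\delta$ otherwise. In particular, $F:[0,\alpha-\delta]$ is entailed exactly when $G$ is not 3-colourable. Two fair coins serve as the fixed negative instance for part (2).

*Larger $r$.* Suppose all $p_i\in(0,1)$. Add an atom of probability $\tau=\prod_i\min(p_i,q_i)$. We claim that
$$\mathrm{up}_{r+1}(p,\tau)=\tau\cdot\mathrm{up}_r(p).$$
Conditioning on the new atom leaves the old atoms $r$-wise independent with the same probabilities. This proves $\le$.

For $\ge$, take an optimal $r$-wise independent distribution $\nu$. Give the world $(x,1)$ mass $\tau\nu(x)$, and give $(x,0)$ mass $\Pi(x)-\tau\nu(x)$, which is nonnegative. The old atoms are now mutually independent. Any conjunction of the new atom with at most $r$ old ones has the product probability. This proves the claim.

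Applying the claim $r-2$ times, and scaling the thresholds, completes the reduction. ∎

By complementation, it is also NP-hard to compute the least possible probability of a union of $r$-wise independent events, for every fixed $r\ge2$.

### 3.4 Complexity of entailment under other strategies

For other strategies, the probabilities that produce the required $\Lambda$ are defined only implicitly. We enclose them in short intervals.

**Theorem 2** *Let $c$ be a regular strategy with $c(p,p)>p^2$ for some $p$. Then entailment for consistent programs with interval facts and assumption $\mathrm{pair}(c)$ is coNP-hard.*

*Proof.* *A base point.* Put $K(x,y)=c(x,y)-xy$ and
$$h(x,y)=\frac{y-c(x,y)}{1-x}=y-\frac{K(x,y)}{1-x}.$$
This is the probability that an atom of probability $y$ is true, given that an atom of probability $x$ is false. Define
$$g(p)=h(p,p),\qquad \kappa(p)=K(p,p)/(1-p)^2 .$$
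Write $h_1,h_2$ for the partial derivatives of $h$ at $(p,p)$. Then
$$g=p-(1-p)\kappa,\qquad h_1=-(1-p)\kappa'/2,\qquad h_1+h_2=g'.$$

Both $g$ and $\kappa$ are analytic on $(0,1)$ and tend to $0$ as $p\to0$. By hypothesis, $\kappa$ is positive somewhere. Also $g\ge0$, and $g$ is not identically zero: otherwise $c(p,p)=p$ for all $p$, and monotonicity forces $c=\min$, which is not analytic.

So neither function is constant, and the zeros of $g$, $g'$ and $\kappa'$ are isolated. Fix a rational $p^*$ at which $\kappa>0$ and none of these three vanishes. With $\beta=g(p^*)$ and derivatives taken at $p^*$,
$$0<\beta<p^*<1,\qquad h_1\ne0,\qquad h_1+h_2\ne0.$$

*The classes.* Let $m_0=L^3$. Choose an integer $k$ within $1$ of $L^2/(1-\beta)$. For $j\ge1$, choose an integer $m_j$ within $1$ of $(k+(B\mu)_j)/\beta$. Put $M=\sum_{j=0}^d(1+v_j)m_j$, and choose the integer $k_0$ so that $|T-\beta M|\le1$. Then
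$$m_j=\frac{L^2}{\beta(1-\beta)}+O(L)\quad(j\ge1),\qquad M=L^3+O(L^2),\qquad k_0=\beta L^3+O(L^2).$$
Condition (iii) follows.

*The probabilities.* Class probabilities $\pi=(\pi_0,\dots,\pi_d)$ and the strategy $c$ determine a moment functional $E$. For an atom $i$ of class $j$, we have $E[\Lambda Y_i]=(1-\pi_j)M\,\Phi_j(\pi)$, where
$$\Phi_j(\pi)=\frac1M\Bigl(\sum_{l=0}^d(1+v_l)m_l\,h(\pi_j,\pi_l)-(1+v_j)h(\pi_j,\pi_j)-T\Bigr).$$
At $\pi^*=(p^*,\dots,p^*)$ we have $\Phi=O(L^{-3})$.

On the ball $\|\pi-\pi^*\|_\infty\le1/L$, the Jacobian of $\Phi$ is $J+O(L^{-1})$, where $(Jw)_j=h_1w_j+h_2w_0$. The matrix $J$ is invertible, and the maximum-norm operator norm of $J^{-1}$ is bounded independently of $d$. Form $\hat J$ by replacing $h_1,h_2$ with fixed, sufficiently close rationals. Then
$$\pi\mapsto\pi-\hat J^{-1}\Phi(\pi)$$
has Lipschitz constant at most $1/2$ on the ball and moves its centre by $O(L^{-3})$. It therefore has a fixed point $\pi=\pi^*+O(L^{-3})$, at which $\Phi(\pi)=0$. Iterating with rounding computes $\pi$ to any polynomial number of bits in polynomial time. We use this $\pi$ from now on.

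*Conditions (i) and (ii).* We have $E[\Lambda Y_i]=0$ for all $i$, and
$$\alpha=\frac{E\Lambda}{M-T}=\frac{p^*-\beta}{1-\beta}+O(L^{-3}).$$
So (i) holds. For distinct atoms $i,i'$ in classes $j,l$,
$$\tilde EY_i=\frac{1-\pi_j}{1-\alpha}=1-\beta+O(L^{-3}),$$
$$\tilde E[Y_iX_{i'}]=h(\pi_j,\pi_l)\,\tilde EY_i=\beta(1-\beta)+O(L^{-3}).$$
Under $\tilde E$, each atom thus has mean $\beta+O(L^{-3})$ and variance $\beta(1-\beta)+O(L^{-3})$. Distinct atoms have covariance $O(L^{-3})$. Summing over classes gives (ii).

*The program.* Annotate each atom of class $j$ with a rational interval of length at most $\delta/L$ that contains $\pi_j$. Since $c$ is Lipschitz near $(p^*,p^*)$, every model has moments within $\delta$ of those of $E$. Compute a rational $b$ with $\alpha-\delta\le b<\alpha$. By Lemma 4, the program entails $F:[0,b]$ exactly when $G$ is not 3-colourable.

*Consistency.* It remains to exhibit a model for every $G$. Let $p_i=\pi_j$ for atoms of class $j$, and let $K^*=K(p^*,p^*)$. Since $0<K^*<p^*(1-p^*)$, there is a two-valued random variable $\xi$ with mean $0$, variance $K^*$ and $0<p^*+\xi<1$.

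Given $\xi$, let $A_i$ have probability $p_i+\xi K(p_i,p^*)/K^*$. These numbers are bounded away from $0$ and $1$. If the atoms were conditionally independent, their covariances would differ from the required ones by
$$\Delta_{ii'}=K(p_i,p_{i'})-K(p_i,p^*)K(p_{i'},p^*)/K^*.$$
This analytic expression vanishes when either argument is $p^*$, so $\Delta_{ii'}=O(L^{-6})$.

Partition the pairs of atoms into $n$ matchings, and choose one matching uniformly at random. Given $\xi$, give each matched pair covariance $n\Delta_{ii'}$, keeping different pairs and unmatched atoms independent. This is possible because $n\Delta_{ii'}=O(L^{-3})$. The result has exactly the moments of $E$, so it is a model. ∎

### 3.5 Approximating the tight bounds

The following algorithm approximates both bounds under $\mathrm{ind}_r$. Here we identify a world with its set $S$ of *false* atoms, so that $\mathbf P(F)$ is the mass of $\emptyset$. For a set $D$ of atoms, put $q_D=\prod_{i\in D}q_i$.

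**Algorithm Approx.**
Input: $p_1,\dots,p_n$. The integer $r\ge2$ and the rational $\varepsilon\in(0,1)$ are fixed.

1. If some $p_i=0$, or if $\Omega\ge1/\varepsilon$, output $[0,0]$ and stop.
2. Set $\gamma=\varepsilon\,9^{-\lceil1/\varepsilon\rceil}$ and $t=r+\lceil1/(\varepsilon\gamma)\rceil$.
3. Form the linear program with variables $\nu(S)\ge0$ for $|S|\le t$ and constraints
$$\Bigl|\sum_{S\supseteq D}\nu(S)-q_D\Bigr|\le\gamma q_D\qquad(0\le|D|\le r).$$
4. Output the minimum and the maximum of $\nu(\emptyset)$.

**Theorem 3** *For fixed $r\ge2$ and $\varepsilon$, Algorithm Approx runs in polynomial time, and its outputs are within $2\varepsilon$ of $\mathrm{lo}_r(p)$ and $\mathrm{up}_r(p)$.*

*Proof.* Since $t$ is a constant, the linear program has polynomial size. Step 1 is correct by Example 2. So assume $\Omega<1/\varepsilon$.

Take any model. For each $S$ with $|S|=N>t$, multiply its mass by $(N)_r/(t)_r$, where $(N)_r$ is the falling factorial. Spread the result uniformly over the $t$-element subsets of $S$. For $D\subseteq S$ with $|D|=j\le r$, this multiplies the contribution of $S$ to the constraint for $D$ by
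$$(N-j)_{r-j}\big/(t-j)_{r-j}\ \ge\ 1,$$
with equality if $j=r$.

By $r$-wise independence, the expectation of $1_{D\subseteq S}\,(|S|-j)_{r-j}$ is at most $q_D\Omega^{r-j}$. For $j<r$, the total increase is therefore at most $q_D(\Omega/(t-r))^{r-j}\le\gamma q_D$. So every model gives a feasible $\nu$ with the same mass at $\emptyset$.

Conversely, let $\nu$ be feasible. For $|D|\le r$, put $e_D=q_D-\sum_{S\supseteq D}\nu(S)$, and define the signed measure
$$\sigma(S)=\sum_{D\supseteq S,\ |D|\le r}(-1)^{|D\setminus S|}e_D .$$
By Möbius inversion, $\nu+\sigma$ gives the supersets of each such $D$ total mass exactly $q_D$. Since $p_i\ge e^{-q_i/p_i}$,
$$|\sigma(S)|\le\gamma q_S\prod_i(1+q_i)\le\gamma e^{\Omega}q_S\le\varepsilon e^{-\Omega}q_S\le\varepsilon\,\Pi(S).$$
Hence $(1-\varepsilon)(\nu+\sigma)+\varepsilon\Pi$ is nonnegative and is a model. Its mass at $\emptyset$ is $(1-\varepsilon)\nu(\emptyset)$ plus a number in $[0,2\varepsilon]$. As $\nu(\emptyset)\le2$, this is within $2\varepsilon$ of $\nu(\emptyset)$. ∎

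**Open question.** Is $\mathrm{lo}_r$ exactly computable in polynomial time for fixed $r\ge3$?

## 4 Proof Procedures

Every ground consequence in the calculus of [5] has a derivation of polynomial length. We now ask whether a system that is complete for probability distributions can have this property. Following [4], a *proof system* is any system whose proofs can be checked in polynomial time.

**Corollary 1** *Unless NP = coNP, there is no sound and complete proof system with polynomial-size proofs for either of the following:*

*(1) entailment from point facts under $\mathrm{ind}_r$, for any fixed $r\ge2$;*

*(2) entailment from consistent programs under $\mathrm{pair}(c)$, for any $c$ as in Theorem 2.*

*Proof.* Composed with the reductions above, such a system would give polynomial-size certificates for non-3-colourability. ∎

Under $\mathrm{ind}_r$, the obstacle lies in the checking. By linear programming duality [9], $\mathrm{up}_r(p)$ is the least $\Pi$-expectation of a polynomial of degree at most $r$ that is nonnegative on all worlds and is at least $1$ at $\mathbf 1$. Some optimal polynomial has polynomial size. By Corollary 1, unless NP = coNP, there is no system in which some optimal polynomial always has a short proof of nonnegativity.

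A fixed margin removes the obstacle. By Theorem 3, the output of Algorithm Approx, widened by $2\varepsilon$ at each end, is always entailed. A run of the algorithm therefore proves $F:[a,b]$ whenever $a\le\mathrm{lo}_r(p)-4\varepsilon$ and $\mathrm{up}_r(p)+4\varepsilon\le b$.

## 5 Conclusions

Hardness results for probabilistic reasoning go back to probabilistic satisfiability [8] and correlation polytopes [15]. The closest to ours is the theorem of Kaski, Mannila and Mohapatra [11] on optimal union bounds from given intersection probabilities. Languages with independence statements about arbitrary events are $\exists\mathbb R$-hard [10]. In all these problems, the input can describe a combinatorial structure directly through its constraints. In Theorem 1 the dependency assumption is fixed, and the whole instance is carried by the probabilities of the individual events.

For $r$-wise independent events of equal probability, the bounds reduce to a one-dimensional moment problem, which has been studied in detail [1, 3, 14]. Conditioning on one event to pass between $r$ and $r+1$ is familiar from that setting. For unequal probabilities, the closest positive result is that of Ramachandra and Natarajan [16].

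Our proofs use the classical second moment bound and the lattice approximation of [13]. The new step is to show that the equality case of that bound contains the moment problem over the integers. Table 1 collects the resulting picture. Its hardness entries refer to comparing the bound with a threshold.

Table 1: Tight bounds on a conjunction of $n$ events

| Assumption | Facts | Lower bound | Upper bound |
|---|---|---|---|
| Ignorance; positive or negative correlation | points | closed form | closed form |
| Pairwise independence | points | closed form [16] | NP-complete |
| $r$-wise independence, fixed $r\ge3$ | points | not settled here | NP-complete |
| Regular $c$ with $c(p,p)>p^2$ somewhere | intervals | not settled here | NP-hard |

In the two independence rows, both bounds admit a polynomial-time additive approximation scheme. For independence and for the strategies of Theorem 2, a language that accepts pairwise dependency knowledge cannot be sound, tight and polynomial at once unless P = NP.
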